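# The Equivariant Strong Lottery Ticket Hypothesis With Overparametrization Independent Of The Group

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that a large enough random network can be pruned, with no training, to approximate any smaller target. Ferbach et al. (2023) proved it for $G$-equivariant ReLU networks. Their overparametrization factor grows with the width of the target and the size of the equivariant basis, while their lower bound on this factor depends only on the tolerance. We close the resulting gap in parameter count for group convolutional networks in the Euclidean norm. For every finite group $G$ and every $n\ge1$, a random $G$-convolutional network of depth $4l$ with $O(n\log(l/\epsilon))$ channels contains, with probability at least $1-\epsilon$, an equivariant $\epsilon$-approximation of every norm-bounded target with $l$ layers and $n$ channels. The implied constant is universal. The earlier bound, at depth $2l$, was $O(n\log(n|G|l/\epsilon))$. Our result follows from a theorem for all the representations, bases and $\ell_p$ norms of the original framework, whose parameter count is never of larger order than before.

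## 1 Introduction

Random networks contain subnetworks that perform well before any training (Ramanujan et al., 2020). The theory of this phenomenon asks how many random parameters are needed per parameter of a target. A counting argument shows that order $\log(1/\epsilon)$ are necessary at tolerance $\epsilon$. The standard constructions use more, because they solve one Subset-Sum problem per target parameter and need every problem to be solved very accurately.

For equivariant networks, the excess depends on the symmetry group. Consider a convolution over a finite group $G$ with $n$ input and output channels. Ferbach et al. (2023) show that the number of random parameters needed lies between
$$\Omega\big(n^2|G|\log(1/\epsilon)\big)\qquad\text{and}\qquad O\big(n^2|G|\log(n|G|/\epsilon)\big).$$
They attribute the gap to random initialization and to measuring error in operator norm, and they suggest giving up both to remove it. Does a larger group really make each parameter more expensive?

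**Present Work.** We show that in the Euclidean norm it does not. Our main result (Thm. 1) keeps the initialization, the target class and the uniform error guarantee of Ferbach et al. It replaces the quantity inside their logarithm by a condition number $\kappa_i$. This number is always at most a fixed power of their quantity, and it equals $1$ for equal-width group convolutions in the Euclidean norm (Cor. 1). Hence the lower bound above is attained, up to a universal constant, for all $n$, all $G$ and all $\epsilon\le1/4$. This includes a single channel over an arbitrarily large group, where the earlier pruning strategy provably needs $\log_2|G|$ hidden channels (Thm. 2). The cost is four random layers per target layer instead of two.

## 2 Background and Related Work

**Notation and Convention.** We fix $p\in[1,\infty]$ and write $\|\cdot\|_p$ for the $\ell_p$ norm and its operator norm. The pointwise ReLU is $\sigma$, and $\epsilon,\delta\in(0,\frac12]$. The letter $C$ denotes universal constants that may change from line to line. For a basis $\mathcal B=\{b_k\}$, put $|||\mathcal B|||=\max_{|\alpha_k|\le1}\|\sum_k\alpha_kb_k\|_p$.

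**Equivariance.** We use the setting of Ferbach et al. (2023). A group $G$ acts on feature spaces $\mathbb F_i=\mathbb R^{D_i}$, and the actions commute with $\sigma$. We are given bases $\mathcal B_{i\to i+1}$ and $\mathcal B_{i\to i}$ of the equivariant linear maps $\mathbb F_i\to\mathbb F_{i+1}$ and $\mathbb F_i\to\mathbb F_i$, with $I\in\mathcal B_{i\to i}$. A layer has one coefficient for each input channel, output channel and basis element. Pruning sets some coefficients to zero, so it preserves equivariance.

Let $\mathcal F_i$ be the set of equivariant layers $f_i:\mathbb F_i^{n_i}\to\mathbb F_{i+1}^{n_{i+1}}$ with $\|f_i\|_p\le1$ and coefficients in $[-1,1]$. The target class $\mathcal F$ consists of the networks $f=f_{l-1}\circ\sigma\circ\dots\circ\sigma\circ f_0$ with $f_i\in\mathcal F_i$.

**Related Work on Strong Lottery Tickets.** Malach et al. (2020) proved the SLTH for dense networks with polynomial overparametrization. Pensia et al. (2020) and Orseau et al. (2020) made it logarithmic, and da Cunha et al. (2022) and Burkholz (2022a) treated CNNs. Theorem 1 of Ferbach et al. (2023) covers the class $\mathcal F$ with depth $2l$ and hidden widths
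$$Cn_i\log\frac{\Gamma_i\,l}{\min(\epsilon,\delta)},\qquad \Gamma_i:=n_in_{i+1}\max\big(|\mathcal B_{i\to i+1}|,|||\mathcal B_{i\to i+1}|||\big).\tag{1}$$
Other work lowers the depth (Burkholz, 2022b), controls the sparsity of dense and equivariant tickets (Natale et al., 2024), or treats quantized weights (Kumar and Natale, 2026). These bounds all retain a logarithm of the number of target parameters. We take from Pensia et al. and Ferbach et al. the "diamond" way of passing through a ReLU and the propagation of errors across layers.

**Related Work on Discrepancy.** Guo, Fang and Lu (2026), building on Smirnov and Vershynin (2026), proved the Komlós conjecture using densities that change little under translation. We use the simplified argument of Karingula and Lovett (2026). Our Lemma 3 builds such densities on intersections of many convex sets. Related constructions appear in Akbas and Sra (2026b) and in arXiv:2612.43060.

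Our rounding lemma is a multichannel form of the group Spencer theorem (Bandeira and Bölcskei, 2026; Akbas and Sra, 2026a). Flattening coefficients before rounding them is familiar from quantization (Lyubarskii and Vershynin, 2010; Chee et al., 2023). Our main new tool is an exact equivariant flattening that tolerates erased coefficients (Lemma 5).

## 3 Sharper SLTs for General Equivariant Nets

**Challenges in Removing the Group.** Fix $\epsilon$ and let $|G|$ grow, keeping a bounded number of random weights per target coefficient. Three obstacles appear.

1. The relevant coefficients range in size from $1$ down to $(n|G|)^{-1/2}$, and a bounded list of weights cannot resolve all these scales.
2. Independent rounding errors can lose a factor $\sqrt{\log|G|}$ in operator norm, since every Fourier mode must be controlled.
3. A constant fraction of the Subset-Sum problems fail, and the target may be chosen after seeing which ones.

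**Overparametrized Network Shape.** We replace the $i$-th target layer by a block $h_i$ of four equivariant layers,
$$\mathbb F_i^{n_i}\to\mathbb F_i^{\tilde n_i}\to\mathbb F_i^{512n_i}\to\mathbb F_i^{\tilde n_i}\to\mathbb F_{i+1}^{n_{i+1}}.$$
The network $h$ is the composition of these $l$ blocks, with a ReLU between any two consecutive layers. All its coefficients are independent and uniform on $[-1,1]$.

**The Condition Number.** A *shift group* for layer $i$ is a group $H_i\subseteq\mathcal B_{i\to i}$ of permutation matrices such that
$$\mathcal B_{i\to i+1}=\{b_jg:\ 1\le j\le r_i,\ g\in H_i\}$$
for some $b_1,\dots,b_{r_i}$, with all these products distinct. The choice $H_i=\{I\}$ is always possible, so this adds no hypothesis. Each $f_i\in\mathcal F_i$ has a unique expansion
$$f_i=\sum_{j}(I\otimes b_j)\,T^{(j)},\qquad T^{(j)}=\sum_{g\in H_i}A_{j,g}\otimes g,\qquad A_{j,g}\in[-1,1]^{n_{i+1}\times n_i}.\tag{2}$$
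Let $\Lambda_i=\max\big(1,\sup_{f_i,j}\|T^{(j)}\|_2\big)$ and $\beta_i=\sum_j\max(1,\|b_j\|_p)$, and define
$$\kappa_i:=\Lambda_i\,\beta_i\,\lceil n_{i+1}/n_i\rceil\,(n_i|H_i|)^{|1/2-1/p|}.$$

### 3.1 Theoretical Results

We begin with a single layer.

> **Lemma 1.** Suppose $\tilde n_i\ge Cn_i\log\big(\kappa_i/\min(\epsilon,\delta)\big)$. With probability at least $1-\delta$, for every $f_i\in\mathcal F_i$ there is a pruning $\hat h_i$ of $h_i$ such that $\|\hat h_i(x)-f_i(x)\|_p\le\epsilon\|x\|_p$ for all $x$.

*Proof sketch.* We factor the target exactly into two equivariant maps whose coefficients are all small, of order $(n_i|H_i|)^{-1/2}$ when $\kappa_i=1$. The first and third layers keep only weights of that size. The second and fourth layers realize the two factors by subset sums, chosen jointly so that their errors cancel. The factorization is adapted to the failed Subset-Sum problems, so that those coefficients can be erased. The full proof is in §C.1 and §C.2.

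Applying the lemma to every layer gives our main theorem, proved in §C.3.

> **Theorem 1.** There is a universal constant $C$ with the following property. Choose any shift groups $H_i$, and suppose that for every $i$
> $$\tilde n_i\ \ge\ Cn_i\log\frac{\kappa_i\,l}{\min(\epsilon,\delta)}.$$
> Then, with probability at least $1-\delta$, for every $f\in\mathcal F$ there is a $G$-equivariant pruning $\hat h$ of $h$ such that
> $$\max_{\|x\|_p\le1}\|\hat h(x)-f(x)\|_p\le\epsilon.$$

To compare with (1), note that $\Lambda_i\le|H_i|\sqrt{n_in_{i+1}}\le\Gamma_i$ and $\beta_i\le\Gamma_i^2$. The last two factors of $\kappa_i$ are each at most $\Gamma_i$. Thus $\kappa_i\le\Gamma_i^5$ in every setting. The block $h_i$ has
$$\tilde n_i\big(1025\,n_i|\mathcal B_{i\to i}|+n_{i+1}|\mathcal B_{i\to i+1}|\big)$$
parameters, and the two-layer block of Ferbach et al. has the same count with $1$ in place of $1025$. So neither our width nor our parameter count is ever of larger order than theirs. Section 4 shows that both can be smaller by an unbounded factor.

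### 3.2 Lower Bounds on the Overparametrization

> **Theorem 2.** Let $G$ be finite, let every $\mathbb F_i$ be its regular representation with the basis of translations, and let $p=2$ and $n_i=n$.
>
> (a) A network of any architecture that can be pruned to $\epsilon$-approximate every $f_i\in\mathcal F_i$ has at least $n^2|G|\log_2\frac1{2\epsilon}$ parameters.
>
> (b) For $n=1$, $G$ trivial and $\tilde n_i=\tilde n$, the conclusion of Theorem 1 requires $\tilde n\ge\log_2\frac l{2\delta}$.
>
> (c) For $n=1$, consider a random two-layer block whose first layer may keep only identity coefficients. If it can be pruned to $\epsilon$-approximate every $f_i\in\mathcal F_i$ with probability at least $1/2$, then it has at least $\log_2|G|$ hidden channels.

Part (a) is the counting bound of Pensia et al. and Ferbach et al. Parts (a) and (b) show that none of $\epsilon$, $l$ and $\delta$ can be dropped from the logarithm in Theorem 1. Part (c) shows that a sharper analysis of the earlier pruning strategy could not remove the group. The proofs are in §C.4.

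## 4 SLTs for Specific Groups and Representations

Throughout this section $p=2$ and all $n_i$ equal $n$.

| Architecture | $G$ | Factor from (1) | Factor from Thm. 1 |
|---|---|---|---|
| Cyclic CNN, $d\times d$ images and kernels | $\mathbb Z_d^2$ | $\log(ndl/\epsilon)$ | $\log(l/\epsilon)$ |
| The same with rotations and flips, regular features | $\mathbb Z_d^2\rtimes D_4$ | $\log(ndl/\epsilon)$ | $\log(l/\epsilon)$ |
| Group convolutional network | any finite group | $\log(n\lvert G\rvert l/\epsilon)$ | $\log(l/\epsilon)$ |

*Table 1: The overparametrization factor $\tilde n_i/n$ for $\delta=\epsilon$, up to universal constants.*

### 4.1 Group Convolutional Nets

Let a finite group $G$ act on $\mathbb F_i=\mathbb R^G$ by left translations. The right translations are a basis of the equivariant maps, and they form a group of permutation matrices. We may therefore take $H_i$ to be the whole basis, with $r_i=1$ and $b_1=I$. Then $T^{(1)}=f_i$ and $\kappa_i=1$.

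> **Corollary 1.** For every finite group $G$ and every $n\ge1$, Theorem 1 holds for $G$-convolutional networks with $\tilde n_i=\lceil Cn\log(l/\min(\epsilon,\delta))\rceil$. For one target layer and $\delta=\epsilon\le1/4$, the number of random parameters that is necessary and sufficient is $\Theta(n^2|G|\log(1/\epsilon))$, with universal constants.

### 4.2 Nets on Homogeneous Spaces

Now let each $\mathbb F_i$ be the space of functions on a transitive $G$-set, with base point $o_i$ and stabilizer $S_i$. Define the parameter-free lifting $E_i:\mathbb F_i\to\mathbb R^G$ by $(E_ix)(g)=|S_i|^{-1/2}x(g\cdot o_i)$, applied to each channel.

> **Corollary 2.** On the event of Corollary 1, for every choice of transitive $G$-sets and every target $f$ on them, the same random $G$-convolutional network has a pruning $\hat h$ with $\|E_l^*\hat h(E_0x)-f(x)\|_2\le\epsilon$ whenever $\|x\|_2\le1$.

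*Proof.* Each $E_i$ is an equivariant isometry that commutes with $\sigma$. The maps $E_{i+1}f_iE_i^*$ are therefore $G$-convolutions of norm at most one, and the network $\tilde f$ that they form satisfies $f=E_l^*\circ\tilde f\circ E_0$. Apply Corollary 1 to $\tilde f$. ∎

### 4.3 Arbitrary Equivariant Bases

The last case includes local kernels and permutation equivariant networks.

> **Corollary 3.** For any bases and $H_i=\{I\}$, the number $\kappa_i$ is bounded in terms of $\mathcal B_{i\to i+1}$ alone, independently of $n$.

*Proof.* Let $\lambda$ bound the coefficients of all elements of $\mathrm{Span}(\mathcal B_{i\to i+1})$ of norm at most one. For unit vectors $y,z\in\mathbb R^n$, the map $(y^\top\otimes I)f_i(z\otimes I)=\sum_j(y^\top A_{j,I}z)\,b_j$ has norm at most one. Hence $\|A_{j,I}\|_2\le\lambda$, and $\kappa_i\le\max(1,\lambda)\beta_i$. ∎

## 5 Discussion

In the Euclidean norm, a parameter of a group convolution costs $\Theta(\log(1/\epsilon))$ random parameters, whatever the group and the number of channels. The result has limits. For fixed $p\ne2$ our bound still contains $\log(n_i|H_i|)$, and for local kernels it still depends on the kernel size. We do not know whether depth $2l$ suffices. Our constants are large, and we prove that the masks exist without giving an efficient way to find them.

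## References

- E. Akbas, S. Sra (2026a). An algebraic matrix Spencer theorem. arXiv:2606.16005.
- E. Akbas, S. Sra (2026b). A proof of the matrix Spencer conjecture. arXiv:2608.28816.
- A. Bandeira, M. Boedihardjo, R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- A. Bandeira, H. Bölcskei (2026). Matrix discrepancy for representations of finite groups. arXiv:2606.12181.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- R. Burkholz (2022a). Convolutional and residual networks provably contain lottery tickets. ICML.
- R. Burkholz (2022b). Most activation functions can win the lottery without excessive depth. NeurIPS.
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- J. Chee, Y. Cai, V. Kuleshov, C. De Sa (2023). QuIP: 2-bit quantization of large language models with guarantees. NeurIPS.
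- A. da Cunha, E. Natale, L. Viennot (2022). Proving the strong lottery ticket hypothesis for convolutional neural networks. ICLR.
- D. Ferbach, C. Tsirigotis, G. Gidel, A. Bose (2023). A general framework for proving the equivariant strong lottery ticket hypothesis. ICLR. arXiv:2206.04270.
- S. Guo, E. Fang, J. Lu (2026). Vector balancing via directional total variation. arXiv:2609.11189.
- G. Hargé (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130.
- S. Karingula, S. Lovett (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.
- A. Kumar, E. Natale (2026). A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- L. Lovász, J. Spencer, K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- G. Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12.
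- Y. Lyubarskii, R. Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir (2020). Proving the lottery ticket hypothesis: pruning is all you need. ICML.
- E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn (2024). On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754.
- L. Orseau, M. Hutter, O. Rivasplata (2020). Logarithmic pruning is all you need. NeurIPS.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos (2020). Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. NeurIPS.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, M. Rastegari (2020). What's hidden in a randomly weighted neural network? CVPR.
- G. Smirnov, R. Vershynin (2026). Discrepancy and Fisher information. arXiv:2605.13107.
- J. Spencer (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.
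- A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Material on Subset Sums and Concentration

We use four published results. Below, $|\cdot|$ is a Euclidean norm and $\gamma$ is a real standard Gaussian vector.

**(F1)** (Lueker, 1998.) Let $\eta\le1/2$, and take at least $C\log(1/\eta)$ independent uniform variables on $[-1,1]$. With probability at least $1-\eta$, every point of $[-\frac12,\frac12]$ is within $\eta$ of a subset sum.

**(F2)** (Hargé, 2004; Caffarelli, 2000.) Let $u$ have density proportional to $w(u)e^{-|u|^2/2}$, where $w$ is even and log-concave. Then $\mathbb EF(u)\le\mathbb EF(\gamma)$ for every convex $F$. Moreover, $u$ is distributed as a 1-Lipschitz image of $\gamma$. So every 1-Lipschitz $F$ satisfies $\operatorname{Var}F(u)\le1$ and $\Pr(|F(u)-\mathbb EF(u)|>t)\le2e^{-t^2/2}$.

**(F3)** (Bandeira, Boedihardjo and van Handel, 2023.) Let $Z$ be a complex matrix with at most $k$ rows and columns, $k\ge2$. Suppose $Z$ is a real-linear function of $\gamma$ with $\|Z\|_F\le v|\gamma|$. Put $\Sigma^2=\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|)$, where $\|\cdot\|$ is the spectral norm. Then
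$$\mathbb E\|Z\|\le C\big(\Sigma+\sqrt{\Sigma v}\,\log^{3/4}k\big).$$

**(F4)** (Boucheron et al., 2013, Thm. 6.10.) Let $F$ be a convex $L$-Lipschitz function of independent variables, each confined to an interval of length one. Then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2L^2)}$.

> **Lemma 2.** There is a universal $C_0$ such that the following holds for $\eta\le1/2$. Take $K\ge C_0\log(1/\eta)$ independent variables whose laws each dominate $\frac1{10}$ times Lebesgue measure on $[-\frac12,\frac12]$. With probability at least $1-\eta$, every $z\in[-1,1]$ is within $\eta$ of a subset sum.

*Proof.* Each law is a mixture giving weight $1/10$ to the uniform law on $[-\frac12,\frac12]$. By Hoeffding's inequality, at least $K/20$ variables come from that component, except with probability $e^{-K/200}\le\eta/2$. Split them into four groups. Use (F1), rescaled and with parameter $\eta/8$, to approximate $z/4$ in each group. ∎

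## B Rounding and Flattening in a Group Algebra

### B.1 Preliminaries

Fix a finite group $H$. Let $\mathcal M_{n,m}$ be the space of $n\times m$ matrices over the group algebra $\mathbb R[H]$. An element $X$ has real coefficients $X_{ab}(g)$, and its adjoint is given by $X^*_{ba}(g)=X_{ab}(g^{-1})$. We write:

- $|X|$ and $\|X\|_{\max}$ for the Euclidean and maximum norms of the coefficient array;
- $\|X\|$ for the spectral norm in the regular representation;
- $X\circ X'$ for the coefficientwise product.

Let $\pi$ range over the irreducible unitary representations of $H$, of dimensions $d_\pi$. Let $\pi(X)$ be the block matrix with blocks $\sum_gX_{ab}(g)\pi(g)$, and put $\widehat X_\pi=\sqrt{d_\pi/|H|}\,\pi(X)$. Decomposing the regular representation gives
$$|X|^2=\sum_\pi\|\widehat X_\pi\|_F^2,\qquad\|X\|=\max_\pi\|\pi(X)\|.\tag{3}$$
Consequently $|AXB|\le\|A\|\,|X|\,\|B\|$, and $X$ has norm at most $\|X\|$ in every permutation representation. Also, $\|X\|$ lies between $\|X\|_{\max}$ and the sum of the absolute values of the coefficients.

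Let $\gamma\in\mathcal M_{n,m}$ have independent standard Gaussian coefficients. For unit vectors $y,z$, the variable $\operatorname{Re}\langle y,\widehat\gamma_\pi z\rangle$ is a centered Gaussian of variance at most one, by (3). Taking the maximum over $\frac14$-nets of the two spheres gives
$$\mathbb E\|\widehat\gamma_\pi\|\le C\sqrt{(n+m)d_\pi}.\tag{4}$$

### B.2 Imposing many constraints without a union bound

Call finitely many seminorms $\psi_i$ on a Euclidean space a *Bessel family* if there are linear maps $A_i$ into Euclidean spaces such that $\psi_i(u)\le|A_iu|$ and $\sum_i|A_iu|^2\le|u|^2$ for all $u$.

> **Lemma 3.** Let $(\psi_i)$ be a Bessel family, let $e_i>0$ satisfy $e_i\ge\mathbb E\psi_i(\gamma)$, and put $t_i=4\max(e_i,e_i^{1/3})$. There is a probability density $\varphi$ of the form in (F2) such that:
>
> (a) $\psi_i(u)\le2t_i$ for all $i$ whenever $\varphi(u)>0$;
>
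> (b) $\int\langle u,v\rangle^2\varphi(u)\,du\ge|v|^2/2$ for all $v$;
>
> (c) $\int|\varphi(u+v)-\varphi(u)|\,du\le\sqrt2\,|v|$ for all $v$.

*Proof.* Define
$$q_i(u)=t_i^{-2}\operatorname{dist}\big(A_iu,\ A_i\{\psi_i\le t_i\}\big)^2,\qquad w_i=\max(0,1-q_i)^2,\qquad\varphi\propto e^{-|u|^2/2}\prod_iw_i.$$
Each $q_i$ is even and convex, so each $w_i$ is even and log-concave. Also $w_i=1$ near the origin. If $w_i(u)>0$, there is $u'$ with $\psi_i(u')\le t_i$ and $\psi_i(u-u')\le|A_i(u-u')|<t_i$. This proves (a).

We next bound the Fisher information $\mathcal I(v)=\int_{\varphi>0}(\partial_v\varphi)^2/\varphi$. The squared distance to a convex set has a 2-Lipschitz gradient, whose length is twice the distance. Hence, almost everywhere,
$$\partial_v^2q_i\le2|A_iv|^2/t_i^2,\qquad(\partial_vq_i)^2\le4q_i|A_iv|^2/t_i^2.$$
On $\{w_i>0\}$ this gives
$$w_i\,\partial_v^2(-\log w_i)=2(1-q_i)\partial_v^2q_i+2(\partial_vq_i)^2\le8|A_iv|^2/t_i^2,\tag{5}$$
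and the left side vanishes on the open set $\{\psi_i<t_i\}$.

The function $\varphi$ has a locally Lipschitz gradient, and its derivatives up to order two have Gaussian decay. Thus $\int\partial_v^2\varphi=0$. On $\{\varphi=0\}$ we have $\partial_v\varphi=0$, so $\partial_v^2\varphi=0$ almost everywhere there. It follows that
$$\mathcal I(v)=\int_{\varphi>0}\varphi\,\partial_v^2(-\log\varphi)=|v|^2+\sum_i\int_{\varphi>0}\varphi\,\partial_v^2(-\log w_i).$$

Let $\mu_i$ be the probability measure defined like $\varphi$ but without the factor $w_i$. By (F2) and Markov's inequality, $\mu_i(\psi_i\ge t_i)\le e_i/t_i\le1/4$. In particular $\int w_i\,d\mu_i\ge3/4$. By (5) and $t_i^3\ge64e_i$, the $i$-th term of the sum is at most
$$\frac43\cdot\frac{e_i}{t_i}\cdot\frac{8|A_iv|^2}{t_i^2}\le\frac{|A_iv|^2}6.$$
The Bessel property now gives $\mathcal I(v)\le2|v|^2$.

Integration by parts gives $|v|^2=-\int\langle u,v\rangle\,\partial_v\varphi$, and Cauchy–Schwarz yields (b). The integral in (c) is at most $\int|\partial_v\varphi|\le\mathcal I(v)^{1/2}$. ∎

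### B.3 Rounding in spectral norm

> **Lemma 4.** Suppose each coefficient of $X\in\mathcal M_{n,m}$ lies in a prescribed closed interval of length at most $\ell$, possibly a single point. Each coefficient can be moved to an endpoint of its interval so that the result $\tilde X$ satisfies $\|\tilde X-X\|\le C\ell\sqrt{(n+m)|H|}$.

*Proof.* We first reproduce the splitting argument of Karingula and Lovett (2026, Lemma 1.4), since we need it for densities.

*Claim.* Let $\mathcal V$ be a Euclidean space, and let $P$ be a probability density on $\mathcal V\times\{0,1\}^s$ with mean $\bar P$. Suppose $v_1,\dots,v_k\in\mathcal V$ satisfy $\|P(\cdot+6v_j)-P\|_{L^1}\le2/3$. Then $\bar P+\sum_j\varepsilon_jv_j\in\operatorname{conv}\{P>0\}$ for some signs $\varepsilon_j$.

We induct on $k$, for all $s$ at once. For $k=0$, the mean of a distribution in finite dimension lies in the convex hull of any set carrying it. For $k\ge1$, put $P_\pm=P(\cdot\pm3v_k)$ and define a density with one more binary coordinate:
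$$P'(z,0)=\tfrac12\max(P_+(z),P_-(z)),\qquad P'(z,1)=\tfrac12\min(P_+(z),P_-(z)).$$
Sorting a pair of numbers is an $\ell_1$ contraction, so $P'$ satisfies the hypothesis for $v_1,\dots,v_{k-1}$. Its mean is $(\bar P,\theta)$, where $\theta=\frac12-\frac14\|P_+-P_-\|_{L^1}\ge\frac13$.

By induction, $(y,\theta)$ is a convex combination of points of $\{P'>0\}$, for some $y=\bar P+\sum_{j<k}\varepsilon_jv_j$. For a point $(z,0)$ of this combination, at least one of $z\pm3v_k$ lies in $\{P>0\}$. For a point $(z,1)$ both do, and these points have total weight $\theta$. So there is a number $a$ with $|a|\le1-\theta\le\frac23$ such that $y+3(a+t)v_k\in\operatorname{conv}\{P>0\}$ for all $|t|\le\frac13$. Choosing $t$ with $a+t=\pm\frac13$ proves the claim.

By (3), the seminorms $u\mapsto\|\widehat u_\pi\|$ are a Bessel family. Lemma 3 and (4) give an even density $\varphi$ carried by the convex set $\{\|u\|\le C\sqrt{(n+m)|H|}\}$. By Lemma 3(c), the claim applies to $\varphi$ and any vectors of length at most $1/13$. After rescaling, any vectors of Euclidean length at most $\ell$ have a signed sum of spectral norm at most $M:=C\ell\sqrt{(n+m)|H|}$.

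We finish as in Lovász, Spencer and Vesztergombi (1986). Write the coefficient at position $\omega$ as $x_\omega+\theta_\omega\ell_\omega$, where its interval is $[x_\omega,x_\omega+\ell_\omega]$ and $\theta_\omega\in[0,1]$. Suppose first that all $\theta_\omega$ are multiples of $2^{-k}$. At the positions where $\theta_\omega$ is an odd multiple, balance the coordinate vectors scaled by $\ell_\omega$, and change $\theta_\omega$ by $\pm2^{-k}$ according to the signs. This moves $X$ by at most $2^{-k}M$ and leaves multiples of $2^{-(k-1)}$ in $[0,1]$. Repeating reaches the endpoints at total cost at most $M$. The general case follows by taking limits, since there are finitely many choices of endpoints. ∎

### B.4 A flat factorization that tolerates erasures

From now on $m=256n$ and $N=n|H|$. For $x\in\mathbb R[H]$, the quantity $|xx^*|^{1/2}=|x^*x|^{1/2}$ is the normalized Schatten 4-norm of $x$ in the regular representation. Call $\xi\in\mathcal M_{n,m}$ *$\alpha$-incoherent* if $\|\xi\|_{\max}\le1$ and every row sum and column sum of the matrix $\big(|\xi_{ab}(\xi_{ab})^*|\big)_{a,b}$ is at most $\alpha N$.

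> **Lemma 5.** There is a universal $C_2\ge1$ with the following property. Let $T_1,\dots,T_J\in\mathcal M_{n,n}$ satisfy $\sum_j\|T_j\|^2\le R^2$. Let $\xi_1,\dots,\xi_J$ be $\alpha$-incoherent, with $0<\alpha\le1$. Then there is $Y\in\mathcal M_{n,m}$ with $YY^*=I$ such that, for all $j$,
> $$\|T_jY\|_{\max}\le\frac{C_2R}{\sqrt N},\qquad\|\xi_j\circ(T_jY)\|\le C_2R\,\alpha^{1/12}.$$

*Proof.* By scaling, assume $R=1$. In the spirit of iterated partial coloring (Spencer, 1985), we build $Y$ by adding increments, starting from $Y=0$. Suppose the current $Y$ has defect $\Delta=I-YY^*$ with $0\preceq\Delta\preceq I$. We measure the defect by
$$s=\sum_\pi\frac{d_\pi^2}{|H|}\,\|\pi(\Delta)\|\in[0,1],$$
and we stop if $s=0$. Let $Q$ be the orthogonal projection onto the kernel of $Y$. Both $Q$ and $\Delta^{1/2}$ are matrices over $\mathbb R[H]$, being real polynomials in $Y^*Y$ and $\Delta$ respectively. The increment will be a multiple of $\Delta^{1/2}uQ$ for some $u\in\mathcal M_{n,m}$. Put $L_ju=T_j\Delta^{1/2}uQ$.

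**Step 1: Gaussian estimates.** Let $z$ be the central self-adjoint element of the group algebra with $\pi(z)=\|\pi(\Delta)\|^{1/2}I$ for all $\pi$. It is real, because conjugate representations give the same norm. By (3), $|z|^2=s$ and $|z^2|\le\sqrt s$.

For every $X\in\mathcal M_{n,m}$, (3) gives $|\Delta^{1/2}T_j^*XQ|\le|zX|$. So the covariance of $L_j\gamma$ is dominated by that of $z\gamma$. By Jensen's inequality, the mean of any seminorm at $L_j\gamma$ is at most its mean at $z\gamma$. In particular, every coefficient of $L_j\gamma$ has mean absolute value at most $|z|=\sqrt s$.

Now fix $j$ and $\pi$, write $d=d_\pi$, and let $Z=\pi(\xi_j\circ z\gamma)$. Its $d\times d$ blocks $Z_{ab}$ are independent and centered. The coefficients of $z\gamma_{ab}$ at $g$ and $g'$ have covariance $z^2(gg'^{-1})$. This also equals $z^2(g^{-1}g')$, because $z^2$ is central and self-adjoint. With $x=(\xi_j)_{ab}$, we obtain
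$$\mathbb EZ_{ab}Z_{ab}^*=\sum_g(xx^*)(g)\,z^2(g)\,\pi(g),\qquad\mathbb EZ_{ab}^*Z_{ab}=\sum_g(x^*x)(g)\,z^2(g)\,\pi(g).$$
By Cauchy–Schwarz, both have norm at most $|xx^*|\sqrt s$. The matrices $\mathbb EZZ^*$ and $\mathbb EZ^*Z$ are block diagonal, so incoherence gives $\Sigma^2\le\alpha\sqrt s\,N$ in (F3). By (3) we may take $v=\sqrt{|H|/d}$. Since $\log^3(md)\le Cnd$, we have $\sqrt v\log^{3/4}(md)\le CN^{1/4}$. Therefore
$$\mathbb E\|\pi(\xi_j\circ L_j\gamma)\|\le\mathbb E\|Z\|\le C\sqrt N\,(\alpha\sqrt s)^{1/4}.$$

**Step 2: imposing all constraints.** Consider three families of seminorms of $u$:

- the norms $\|\widehat u_\pi\|$, with Gaussian means at most $C\sqrt{nd_\pi}$;
- the absolute values of the coefficients of all the $L_ju$, with means at most $\sqrt s$;
- the norms $\sqrt{d_\pi/|H|}\,\|\pi(\xi_j\circ L_ju)\|$ for all $j$ and $\pi$, with means at most $C\sqrt{nd_\pi}\,(\alpha\sqrt s)^{1/4}$.

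Each is a Bessel family, by (3), $\sum_j|L_ju|^2\le|u|^2$ and $\|\xi_j\|_{\max}\le1$. Their union is a Bessel family once every seminorm is halved. Lemma 3 thus gives a density $\varphi$ such that, whenever $\varphi(u)>0$,
$$\|u\|\le C_1\sqrt N,\qquad\|L_ju\|_{\max}\le Cs^{1/6},\qquad\|\xi_j\circ L_ju\|\le C\sqrt N\,\alpha^{1/12}s^{1/24}.\tag{6}$$
Here $C_1\ge1$ is universal.

**Step 3: progress at each representation.** We show that for each fixed $\pi$, a sample $u\sim\varphi$ satisfies
$$\pi(uQu^*)\succeq NI\quad\text{with probability at least }1/2.\tag{7}$$
Put $k=nd_\pi$ and $W=\widehat u_\pi\,\pi(Q)$. For a unit vector $y\in\mathbb C^k$, the function $F_y(u)=|W^*y|$ is 1-Lipschitz. By Schur orthogonality, the entries of $\widehat\gamma_\pi$ are orthonormal in $L^2$. Hence $\mathbb EF_y(\gamma)^2=\operatorname{tr}\pi(Q)\in[255k,256k]$.

Since $F_y^2$ is a nonnegative quadratic form, Lemma 3(b) and (F2) give $\mathbb EF_y(u)^2\in[127k,256k]$. The variance is at most one, so $\mathbb EF_y(u)\in[11\sqrt k,16\sqrt k]$.

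Take a $\frac1{10}$-net of the unit sphere of $\mathbb C^k$ with at most $21^{2k}$ points. By (F2), except with probability $2\cdot21^{2k}e^{-8k}<\frac12$, we have $F_y\in[7\sqrt k,20\sqrt k]$ at every point of the net. In that case $\|W\|\le\frac{200}9\sqrt k$, and $|W^*y|\ge(7-\frac{20}9)\sqrt k\ge\sqrt k$ for every unit $y$. As $\pi(uQu^*)=(|H|/d_\pi)WW^*$, this proves (7).

**Step 4: iteration.** For $u$ with $\varphi(u)>0$, set
$$Y'=Y+\frac{\Delta^{1/2}uQ}{C_1\sqrt N}.$$
Since $YQ=0$, the new defect is
$$\Delta'=\Delta^{1/2}\Big(I-\frac{uQu^*}{C_1^2N}\Big)\Delta^{1/2}.$$
By (6), $0\preceq\Delta'\preceq\Delta$. On the event in (7), $\|\pi(\Delta')\|\le(1-C_1^{-2})\|\pi(\Delta)\|$. The new value of $s$ therefore has mean at most $\vartheta s$, where $\vartheta=1-1/(2C_1^2)$. Choose a $u$ with $\varphi(u)>0$ that achieves this bound, and repeat.

After $t$ steps, $s\le\vartheta^t$ and $\|\Delta\|\le|H|\vartheta^t$. So the iterates converge to some $Y$ with $YY^*=I$. Summing (6) over the steps gives
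$$\|T_jY\|_{\max}\le\frac C{\sqrt N}\sum_{t\ge0}\vartheta^{t/6},\qquad\|\xi_j\circ(T_jY)\|\le C\alpha^{1/12}\sum_{t\ge0}\vartheta^{t/24}.$$
Both series sum to universal constants. ∎

## C Proof of the General SLT

### C.1 Approximation of a group convolution

> **Proposition 6.** Let $\Lambda\ge1$ and $\tilde n\ge Cn\log(\Lambda\lceil n'/n\rceil/\epsilon)$. Consider the ReLU network with layers
> $$W_1\in\mathcal M_{\tilde n,n},\quad W_2\in\mathcal M_{512n,\tilde n},\quad W_3\in\mathcal M_{\tilde n,512n},\quad W_4\in\mathcal M_{n',\tilde n},$$
> whose coefficients are independent and uniform on $[-1,1]$. With probability at least $1-\epsilon$, the following holds. For every $T\in\mathcal M_{n',n}$ with $\|T\|\le\Lambda$ and $\|T\|_{\max}\le1$, there is a pruning $\hat h$ such that, in every permutation representation of $H$,
> $$\|\hat h(x)-Tx\|_2\le\epsilon\|x\|_2\quad\text{for all }x.$$

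*Proof.* Put $k=\lceil n'/n\rceil$. We may assume $n'=kn$, by adding random output channels with target zero and discarding them at the end. For a small universal $c>0$, set
$$R=4k\Lambda,\qquad\eta=(c\epsilon/R^3)^{24},\qquad K=\lceil9C_0\log(1/\eta)\rceil.$$
The constants $C$ within this proof do not depend on $c$. The constant in the statement is chosen last, so that $\tilde n\ge2048Kn$.

Let $T_1,\dots,T_J$ list $I$, $-I$, the $k$ square blocks of $T$, and their negatives. Then $J=2k+2\le R$ and $\sum_j\|T_j\|^2\le R^2$. For any $Y\in\mathcal M_{n,m}$ with $YY^*=I$, define
$$U=\begin{pmatrix}Y^*\\-Y^*\end{pmatrix},\qquad V=\begin{pmatrix}TY&-TY\end{pmatrix}.$$
Since $\sigma(y)-\sigma(-y)=y$, we have $V\sigma(Ux)=Tx$. Also $\|U\|\le\sqrt2$ and $\|V\|\le\sqrt2\Lambda$. The $n\times m$ blocks of $U^*$ and $V$ are exactly the $T_jY$. We use this to identify the coefficient positions of $U$ and $V$ with those of $J$ copies of $\mathcal M_{n,m}$.

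**Step 1: reduction to subset sums.** Suppose $W_1$ is pruned so that each hidden channel $q$ keeps at most one coefficient $\lambda_q$, attached to an input channel $b(q)$ and an element $g_q\in H$. Permutations commute with $\sigma$, so this channel outputs $|\lambda_q|\,g_q\,\sigma(\operatorname{sgn}(\lambda_q)x_{b(q)})$. After $W_2$ is pruned, the first two layers compute
$$\Phi_1(x)=U^+\sigma(x)-U^-\sigma(-x).$$
Here the coefficient $U^\pm_{ab}(g)$ can be any subset sum of the list
$$\Big(\pm|\lambda_q|\,(W_2)_{aq}(gg_q^{-1})\ :\ b(q)=b,\ \operatorname{sgn}\lambda_q=\pm\Big).\tag{8}$$
Each coefficient of $W_2$ occurs in at most one list, so the subsets can be chosen separately. In the same way, the last two layers compute $\Phi_2(y)=V^+\sigma(y)-V^-\sigma(-y)$.

Suppose $\|U^\pm-U\|\le\zeta$ and $\|V^\pm-V\|\le\zeta$, with $\zeta\le1$. Then $\|\Phi_1(x)-Ux\|_2\le2\zeta\|x\|_2$, and likewise for $\Phi_2$ and $V$. Hence
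$$\|\Phi_2(\sigma(\Phi_1(x)))-Tx\|_2\le\big(2\zeta(\sqrt2+2\zeta)+2\sqrt2\Lambda\zeta\big)\|x\|_2\le10\Lambda\zeta\|x\|_2.$$
For small $c$, it therefore suffices to achieve
$$\zeta\le CR^2\eta^{1/24}=Cc\,\epsilon/R\tag{9}$$
for all $T$, on one event of probability at least $1-\eta$.

**Step 2: the case $N\le\eta^{-3}$.** Here the classical argument suffices. Take $Y=(I\ \ 0)$, so that the coefficients of $U$ and $V$ lie in $[-1,1]$. In $W_1$ and $W_3$, assign $K$ hidden channels to each input channel and keep the corresponding identity coefficients.

After padding with zeros, each list (8) is distributed as $K$ independent copies of $\max(\lambda,0)\mu$, with $\lambda,\mu$ independent and uniform on $[-1,1]$. The continuous part of this law has density $\frac14\log(1/|t|)\ge\frac1{10}$ on $[-\frac12,\frac12]$. There are at most $512RN^2\le\eta^{-8}$ lists. By Lemma 2 with parameter $\eta^9$, with probability at least $1-\eta$ every list approximates all of $[-1,1]$ to within $\eta^9$. Summing the coefficient errors gives $\zeta\le\eta$, which implies (9).

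From now on $N>\eta^{-3}$.

**Step 3: selecting small weights.** Put $\tau=4C_2R/\sqrt N$, which is at most $1/2$ for small $c$. Consider $W_1$ or $W_3$, with $n_{\rm in}\in\{n,512n\}$ input channels. Form $2K$ disjoint pools of $2n_{\rm in}$ hidden channels. Label $K$ pools with $+$ and the others with $-$.

In a pool with label $\pm$, go through the input channels in order. For input channel $b$, choose an unused hidden channel that has a coefficient from $b$ in $\pm[\tau,2\tau]$, and keep only that coefficient. At each choice there are at least $N$ candidate coefficients, none of them examined before. So a choice fails with probability at most $(1-\tau/2)^N\le e^{-\sqrt N}$. Prune all remaining hidden channels.

**Step 4: the erasure pattern.** Condition on $W_1$ and $W_3$, and suppose Step 3 succeeded. The lists (8) are now independent. Each consists of $K$ independent variables, uniform on intervals $[-a,a]$ with $a\in[\tau,2\tau]$.

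Call a position *defective* if one of its two lists fails to approximate all of $[-\tau,\tau]$ to within $\eta\tau$. By Lemma 2, this has probability at most $2\eta^9\le\eta$. Using auxiliary coins, enlarge the set of defective positions to a set of *erased* positions that contains each position independently with probability exactly $\eta$. Let $\xi_j\in\mathcal M_{n,m}$ equal $1-\eta$ at the erased positions of the $j$-th block and $-\eta$ elsewhere. Its coefficients are independent and centered.

We show that, with high probability, every $\xi_j$ is $\alpha$-incoherent for $\alpha=529\sqrt\eta\le1$. For an entry $x\in\mathbb R[H]$ of $\xi_j$,
$$\mathbb E|xx^*|^2=\sum_{g_1g_2^{-1}=g_3g_4^{-1}}\mathbb E\,x(g_1)x(g_2)x(g_3)x(g_4)\le3\eta|H|^2.$$
Indeed, a term vanishes unless its indices pair up, and each remaining term is at most $\eta$.

For one row or column of $\xi_j$, let $F=(\sum_x|xx^*|)^{1/2}$, where the sum runs over its entries. Then $\mathbb EF\le(256\sqrt{3\eta}\,N)^{1/2}\le22\eta^{1/4}\sqrt N$. The function $F$ is a norm, being an $\ell_2$ sum of Schatten norms. It is $|H|^{1/4}$-Lipschitz, since $|xx^*|\le\|x\|\,|x|\le\sqrt{|H|}\,|x|^2$. By (F4),
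$$\Pr\big(F>23\eta^{1/4}\sqrt N\big)\le e^{-\sqrt{\eta N}/2}\le e^{-N^{1/3}/2}.$$

Since $K,J,n\le N$, the total failure probability in Steps 3 and 4 is at most $CN^2e^{-N^{1/3}/2}$. For small $c$, the bound $N>\eta^{-3}$ makes this at most $N^{-1/3}\le\eta$. The resulting good event does not depend on $T$.

**Step 5: flattening and rounding.** On the good event, let $T$ be any target. Choose $Y$ by Lemma 5, and fix a block $X=T_jY$. Define
$$X'=X-\frac{\xi_j\circ X}{1-\eta}.$$
Then $X'$ vanishes at erased positions and equals $X/(1-\eta)$ elsewhere. Lemma 5 gives
$$\|X'\|_{\max}\le\tau/2,\qquad\|X'-X\|\le2C_2R\alpha^{1/12}\le CR\eta^{1/24}.$$

Fix one of the two signs in (8). At an erased position, use the empty sum. At any other position, let $x'$ be the coefficient of $X'$. Approximating $x'-\eta\tau$ and $x'+\eta\tau$ gives two subset sums that enclose $x'$ and differ by at most $4\eta\tau$. Lemma 4 selects one of the two at every such position, so that the resulting block is within $C\eta\tau\sqrt N\le CR\eta$ of $X'$ in spectral norm.

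Do this for both signs and for all $J\le R$ blocks. Summing the block errors gives (9). ∎

### C.2 Approximation of a target layer

*Proof of Lemma 1.* Drop the index $i$, and write $n=n_i$ and $n'=n_{i+1}$. In the first three layers, prune every coefficient whose basis element is outside $H$. These layers become random matrices over $\mathbb R[H]$. The fourth layer is $\sum_j(I\otimes b_j)W^{(j)}$, where the $W^{(j)}$ stack into a matrix $W_4\in\mathcal M_{rn',\tilde n}$ with independent uniform coefficients.

The matrices in $H$ belong to a basis, so they are linearly independent. The action of $H$ on $\mathbb F_i$ therefore contains every irreducible representation after complexification, and $\|T^{(j)}\|=\|T^{(j)}\|_2\le\Lambda$ in (2). Stack the $T^{(j)}$ into $T\in\mathcal M_{rn',n}$. Then $\|T\|\le\sqrt r\Lambda$ and $\|T\|_{\max}\le1$.

Apply Proposition 6 with tolerance $\epsilon'=\min(\epsilon,\delta)/\kappa$. Since $r\le\beta$, we have $\sqrt r\Lambda\lceil rn'/n\rceil\le\kappa^2$, so the assumed width suffices. With probability at least $1-\delta$, every target then has a pruning with
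$$\hat h_i(x)-f_i(x)=\sum_j(I\otimes b_j)\,e_j(x),$$
where $e_j(x)\in\mathbb F_i^{n'}$ is the $j$-th part of the error in Proposition 6.

Both $\sigma$ and all matrices over $\mathbb R[H]$ act separately on each $H$-orbit $O$ of coordinates of $\mathbb F_i$. Applying the proposition in the representation $\mathbb R^O$ gives $\|e_j(x)|_O\|_2\le\epsilon'\|x|_O\|_2$. These two vectors have at most $n'|H|$ and $n|H|$ coordinates. Comparing $\ell_p$ with $\ell_2$ on each orbit and then combining the orbits, we obtain
$$\|e_j(x)\|_p\le\epsilon'\big(\max(n,n')|H|\big)^{|1/2-1/p|}\|x\|_p.$$
Multiplying by $\|b_j\|_p$ and summing over $j$ bounds the total error by $\epsilon'\kappa\|x\|_p\le\epsilon\|x\|_p$. ∎

### C.3 Approximation of a target network

*Proof of Theorem 1.* Apply Lemma 1 to each block with parameters $\epsilon/(2l)$ and $\delta/l$. All $l$ conclusions hold with probability at least $1-\delta$.

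Fix $f\in\mathcal F$ and $x$ with $\|x\|_p\le1$. Let $x_i$ and $\hat x_i$ be the inputs of $f_i$ and $\hat h_i$, and let $x_l$ and $\hat x_l$ be the two outputs. Put $a_i=\|\hat x_i-x_i\|_p$, so that $a_0=0$. The maps $\sigma$ and $f_i$ are 1-Lipschitz and fix the origin. Hence $\|\hat x_i\|_p\le1+a_i$ and
$$a_{i+1}\le a_i+\frac\epsilon{2l}(1+a_i).$$
It follows that $a_l\le(1+\frac\epsilon{2l})^l-1\le e^{\epsilon/2}-1\le\epsilon$. ∎

### C.4 Lower bounds

*Proof of Theorem 2.* (a) The class $\mathcal F_i$ is the unit ball of a normed space of dimension $n^2|G|$. Take a maximal subset whose pairwise distances exceed $2\epsilon$. The closed balls of radius $2\epsilon$ around its points cover $\mathcal F_i$, so by volume it has at least $(2\epsilon)^{-n^2|G|}$ points. No mask can approximate two of them, and $\Theta$ parameters give only $2^\Theta$ masks.

(b) Take the target whose layers are all the identity, so that $f(1)=1$. If all $\tilde n$ weights in the last layer of some block are negative, then every pruning has $\hat h(1)\le0$. Thus $1-\delta\le(1-2^{-\tilde n})^l$. This gives $l\,2^{-\tilde n}\le-\log(1-\delta)\le2\delta$.

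(c) Let $x$ be a coordinate vector. Every hidden channel outputs a nonnegative multiple of $x$. Suppose all $\tilde n$ second-layer coefficients of some translation $g$ are negative. Then every allowed pruning has $\langle\hat h_i(x),gx\rangle\le0$, so it misses the target $g$ by at least $1$. Thus $\frac12\le(1-2^{-\tilde n})^{|G|}$, which forces $2^{\tilde n}\ge|G|$. ∎
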